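# Privatized Federated Learning Without Oblivious Transfer: A Tight Oracle Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning relies on noisy sums of local updates. If each of $P$ servers must be protected against all the others, information-theoretic protocols need on the order of $P$ times the noise variance of a trusted curator. Secure computation removes this factor by means of oblivious transfer (OT), and OT is known to be necessary for several two-party private tasks. We prove that no relativizing argument can show the same for federated aggregation. Relative to an oracle under which OT does not exist, every additive-noise mechanism can be run with twice the curator's noise variance, with exponential security against $P-1$ malicious servers. With a growing factor $L$ in place of two, even infinitely-often OT can be absent. Privacy then holds against time $\min\{\lambda^{L^\beta},2^{\lambda/10}\}$, where $\lambda$ is the security parameter and $\beta$ is any prescribed constant. We also prove a converse: when $P$ exceeds a fixed power of $L$, privacy against time $\lambda^{L^\beta}$ for every $\beta$ implies infinitely-often OT.

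## I. Introduction

In federated learning [1], data remain with their owners and only model updates are exchanged. The updates still reveal information, so they are perturbed. The graph federated architecture of Rizk, Vlaski and Sayed [2] connects $P$ servers by a graph and limits the resulting loss of accuracy in two ways. It uses perturbations that cancel across the network [3], and masks derived from Diffie–Hellman keys [4]. The aim, shared by later correlated-noise methods [5], is an accurate private model without a trusted party and without the full cost of cryptography.

Cancellation alone cannot achieve this against large coalitions. If $P-1$ unbounded servers collude, privately counting $P$ bits incurs mean-square error (MSE) $\Omega(P)$ [6], [7], whereas a curator incurs $O(1)$. Under computational differential privacy [8], the servers can emulate the curator by secure computation [6], [9]. Against a dishonest majority this route uses OT, which is strong enough to implement every secure computation. Vadhan [10] asks whether such an assumption is needed for an asymptotic gain in accuracy on a natural statistical task.

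We answer this question for aggregation, within relativizing reductions, which include all fully black-box ones. Aggregation with twice the curator's variance does not imply OT. For the weaker notion of OT that is secure on infinitely many security parameters (io-OT), we locate the threshold. For counting among $P=\lambda$ servers, the results specialize as follows.

| Privacy holds against | MSE that implies io-OT | MSE that does not, relative to an oracle |
|---|---|---|
| polynomial time | $O(1)$ | any efficiently computable $\omega(1)$ |
| time $2^{\Omega(\lambda)}$ | $P^{o(1)}$ | $P^{\gamma}$, for any $\gamma>0$ |

The obstacle to a separation is that shares of a hidden noise form a noisy channel, and a noisy channel yields OT [11]. We therefore split the noise into layers that anyone can read at rising cost. Whichever layers two honest parties can afford, an attacker with polynomially more time can read half of the rest. Either party's attacker may treat that half as noise added by its own party, which makes the channel useless for OT. Yet a coalition of servers gains no further layers from its size, so the most expensive layer continues to protect the data.

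Earlier work on this question concerns two parties. Accurate private XOR implies infinitely-often key agreement [12] and OT [13], [14]. Accurate private inner products imply key agreement [15] and, for smaller error, OT [16]. The last work leaves other functionalities open. The known separations run in the opposite direction to ours: random oracles [17] and key agreement [18], [19] do not suffice for accurate private protocols.

Our proofs borrow several ideas. Attributing the same noise to either party comes from the impossibility result for unfair noisy channels [20]. Learning likely queries comes from [21], [22], and letting attackers test the validity of keys comes from [23], [24]. The converse uses best efficient predictors, in the spirit of [12].

## II. Federated Aggregation Architecture

Consider $P$ federated units on a connected graph whose links may all be observed. An agent that does not trust its server counts as a unit of its own. Unit $p$ holds a dataset $X_p$, and there are $n$ samples in total. The units seek the minimizer $w^o$, over a closed convex set $\mathcal W\subset\mathbb R^M$, of
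$$
J(w)=\frac1n\sum_{p=1}^P\sum_{x\in X_p}Q(w;x).
$$
A curator would draw a noise $z_i$ at iteration $i$ and run
$$
w_i=\Pi_{\mathcal W}\Big(w_{i-1}-\frac{\mu_i}{n}\Big(\sum_{p}u_{p,i}+z_i\Big)\Big),\qquad u_{p,i}=\sum_{x\in X_p}\nabla Q(w_{i-1};x).\tag{1}
$$
Only the noisy sum requires trust. We represent updates in $\mathbb Z_q^M$ and describe the curator's noise by an arbitrary oracle-free sampling circuit $D$.

**Definition 1 (Private aggregation).** A polynomial-time protocol for a sequence of sums has *overhead* $L(\lambda)$ and *security* $S(\lambda)$ if the following hold for all large $\lambda$. Tests are interactive oracle circuits of size at most $S$. They choose $P\le S$, $D$ and, adaptively, the updates. "Indistinguishable" means advantage at most $1/S$.

1. *Accuracy.* To a test that sees only the outputs of honest servers, these outputs are indistinguishable from $\sum_pu_{p,i}$ plus $L$ fresh samples of $D$.
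2. *Privacy.* To a test that controls all servers except $p$ and sees every link, server $p$ is indistinguishable from a simulator that is given only the values $u_{p,i}+z_i$, with fresh $z_i\sim D$. The simulator need not be efficient. ∎

Thus the noise variance is $L$ times the curator's. If the releases $u_{p,i}+z_i$ are $(\epsilon,\delta)$-differentially private, the protocol is $(\epsilon,\delta+(1+e^\epsilon)/S)$-private against these tests.

**Definition 2 (Oblivious transfer).** On security parameter $\kappa$, Alice holds uniform bits $x_0,x_1$. Bob holds a uniform bit $c$ and outputs $y$. Given attackers that compute $\hat c$ from Alice's view and $\hat x$ from Bob's view, the *score* is
$$
\Pr[y\ne x_c]+\Pr[\hat c=c]+\Pr[\hat x=x_{1-c}].
$$
A uniform polynomial-time protocol is an OT if its score is at most $1+\mathrm{negl}(\kappa)$ for all uniform polynomial-time attackers. It is an io-OT if this holds along a fixed infinite set of $\kappa$. ∎

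## III. Privacy and Performance Analysis

### A. Modeling Conditions

Fix a polynomial-time computable $L(\lambda)\le2\lambda$ and costs $\tau_\lambda(1)\ge\dots\ge\tau_\lambda(L)$. We require that $\tau_\lambda(j)\le t$ can be decided in time $\mathrm{poly}(\lambda,t)$. A *label* is a tuple $s=(\mathsf{pk}_1,\dots,\mathsf{pk}_P,D,i)$, where $\mathsf{pk}_p\in\{0,1\}^{3\lambda}$, the description of $D$ includes $q$ and $M$, and $i$ is a counter.

**Definition 3 (Layered oracle).** For each $\lambda$, draw a uniform function $\mathsf{Key}:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$. Independently for each label $s$, draw independent *layers* $z_{s,1},\dots,z_{s,L}\sim D$. Then draw *perturbations* $g_{s,1},\dots,g_{s,P}\in\mathbb Z_q^M$ uniformly subject to
$$
\sum_{p=1}^Pg_{s,p}=\sum_{j=1}^Lz_{s,j}.\tag{2}
$$
The oracle solves a PSPACE-complete problem, evaluates $\mathsf{Key}$, and answers three further queries.

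- $\mathsf{Valid}(\mathsf{pk})$ tells whether $\mathsf{pk}$ is in the image of $\mathsf{Key}$.
- $\mathsf{Mask}(s,p,\mathsf{sk})$ returns $g_{s,p}$ if $\mathsf{Key}(\mathsf{sk})=\mathsf{pk}_p$, and nothing otherwise.
- $\mathsf{Layer}(s,j,1^t)$ returns $z_{s,j}$ if $t\ge\tau_\lambda(j)$, and nothing otherwise. ∎

### B. Layered Perturbations

Each server draws a secret key $\mathsf{sk}_p$ and floods $\mathsf{pk}_p=\mathsf{Key}(\mathsf{sk}_p)$ through the graph. At iteration $i$, it forms the label $s$ from these keys, $D$ and $i$, and floods
$$
u_{p,i}+g_{s,p}.\tag{3}
$$
Every server adds the messages. By (2), the perturbations cancel up to the sum of the layers.

**Theorem 1 (Privacy and accuracy).** *For almost every layered oracle, scheme (3) has overhead $L$ and security $S=\min\{\tau_\lambda(1),2^{\lambda/10}\}$.*

*Proof.* See Appendix A. ∎

**Corollary 1 (MSE of the learned model).** *Let $J$ be $\nu$-strongly convex on $\mathcal W$, with sample gradients bounded by $B$. Suppose that the problem has size $\mathrm{poly}(\lambda)$, that gradients and projections are efficiently computable, and that $S$ is superpolynomial. For $\epsilon\le1$ and $\delta\le1/2$, recursion (1) with scheme (3) can be made computationally $(\epsilon,\delta+\mathrm{negl}(\lambda))$-private against any $P-1$ servers, with*
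$$
\mathbb E\|w_{n^2}-w^o\|^2=O\Big(L\,\frac{MB^2\log(1/\delta)}{\nu^2n^2\epsilon^2}\Big)+\mathrm{negl}(\lambda).
$$

*Proof.* Run $n^2$ iterations with $\mu_i=1/(\nu i)$. Let $D$ be Gaussian with variance $\sigma^2=O(B^2n^2\log(1/\delta)/\epsilon^2)$ per coordinate. Discretize with exponentially small error, and take $q$ large enough to exclude wrap-around. Updates have sensitivity $2B$, so Gaussian composition [25] gives privacy.

With fresh noise, the gradient estimate is unbiased and has second moment at most $G^2=B^2+LM\sigma^2/n^2$. The MSE after $i$ steps is then at most $4G^2/(\nu^2i)$ [26, Lemma 1]. The squared error is bounded and can be computed by a test, so Theorem 1 transfers this bound to the scheme. ∎

In this bound the curator corresponds to $L=1$, and independent perturbations correspond to $L=P$.

## IV. Separation Analysis

Let $h_\lambda(t)$ be the number of layers whose cost exceeds $t$. The attack requires that some additional time halves this number:
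$$
h_\lambda(t')\le\lfloor h_\lambda(t)/2\rfloor\qquad\text{for all }\lambda\le t.\tag{4}
$$

**Theorem 2 (Attack on oblivious transfer).** *Let $t(\kappa)$ and $t'(\kappa)$ be efficiently computable and polynomially bounded. For every oracle protocol running in time $t$, there are uniform polynomial-time attackers with the following property. For almost every layered oracle, their score is at least $1.2$ at all sufficiently large $\kappa$ that satisfy (4).*

*Proof.* See Appendices B–D. ∎

Suitable choices of costs now give the main result.

**Theorem 3 (Private aggregation without oblivious transfer).**

*(a) Relative to some oracle, private aggregation with overhead $2$ and security $2^{\lambda/10}$ exists, and OT does not.*

*(b) Let $2\le L(\lambda)\le2\lambda$ be polynomial-time computable, and let $\beta$ be a positive integer. Relative to some oracle, private aggregation with overhead $L$ and security $\min\{\lambda^{L^\beta},2^{\lambda/10}\}$ exists, and io-OT does not.*

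*Proof.* There are countably many protocols, so almost every oracle satisfies Theorem 1 and, for all protocols at once, Theorem 2. It remains to choose the costs.

(a) Put $t_0=0$ and $t_i=2^{t_{i-1}}$. For $t_{i-1}<\lambda\le t_i$, set $\tau_\lambda(1)=2^\lambda$ and $\tau_\lambda(2)=t_i+1$. Take $t=t_i$ and $t'=t+1$. If $\lambda\le t_{i-1}$, then $h_\lambda(t)=0$. If $t_{i-1}<\lambda\le t_i$, then $h_\lambda(t)=2$ and $h_\lambda(t')\le1$. Hence (4) holds. A protocol with running time $\kappa^a$ is therefore broken at $\kappa=\lfloor t_i^{1/a}\rfloor$ for every large $i$.

(b) Set $\tau_\lambda(j)=\lambda^{\lceil L/j\rceil^\beta}$. For $\lambda\le t$, layer $L$ costs at most $t$. So $j=h_\lambda(t)+1$ is at most $L$, and $\tau_\lambda(j)\le t$. The index $j'=\lceil j/2\rceil=\lfloor h_\lambda(t)/2\rfloor+1$ satisfies $\lceil L/j'\rceil\le2\lceil L/j\rceil$. Thus (4) holds for every $t$, with $t'=t^{2^\beta}$. ∎

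The reduction of [16] from private inner products to OT is black-box. Consequently, these oracles permit nearly optimal private gradient descent but not two-party inner products with the accuracy treated in [16].

## V. Threshold Analysis

Theorem 3(b) allows any fixed exponent $\beta$. The next result shows that all exponents cannot be had at once. It applies to arbitrary interactive protocols, even with private links.

**Theorem 4 (Matching converse).** *There is a constant $C$ for which the following holds relative to every oracle. Suppose a polynomial-time protocol gives each of $P(\lambda)\le\mathrm{poly}(\lambda)$ servers an estimate of the sum of their bits with MSE at most $L(\lambda)$, where $L\ge2$ and $P\ge L^C$. Suppose that, for every $\beta$ and all large $\lambda$, the joint view of any $P-1$ servers is $(1,1/4)$-differentially private against circuits of size $\lambda^{L^\beta}$. Then io-OT exists.*

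*Proof.* See Appendix E. ∎

For constant $L$, ordinary polynomial security satisfies the hypothesis. For $L=\lambda^{o(1)}$, exponential security does. Conversely, Theorem 3(b) with discrete Laplace noise gives counting with MSE $O(L)$. Taking $L\to\infty$, or $L$ a small power of $\lambda$ and $\beta$ large, completes the table in Section I.

## VI. Conclusion

Under relativizing reductions, federated aggregation at nearly the curator's accuracy does not imply OT, even when all servers but one collude. Infinitely-often OT becomes necessary when the security exponent $\log_\lambda S$ is superpolynomial in the overhead. The separation is an oracle result. It does not provide a scheme from a standard assumption weaker than OT, and it does not exclude non-relativizing reductions. Against malicious servers, it guarantees privacy only.

## Appendix A: Proof of Theorem 1

The simulator draws a key honestly. Given $u_{p,i}+z_i$, it sends $u_{p,i}+z_i+g_{s,p}-z_{s,1}$. Regard each part of Definition 1 as a game in which the test guesses whether a fair coin selected the real or the ideal version. We handle non-uniform tests by repeated play, as in [27].

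Fix $\lambda$ and a deterministic test. The function $\mathsf{Key}$ on length $\lambda$ is injective except with probability $2^{-\lambda}$. Condition on injectivity and on the image. Then $\mathsf{Valid}$ is fixed, and $\mathsf{Key}$ is a uniform bijection onto that image.

Let the test play $R=\lfloor2^{\lambda/2}\rfloor$ independent games with the same oracle. Condition on the earlier games, including the full contents of every label they used. They mention at most $2RS$ public keys. Consider the new key $\mathsf{pk}$ of server $p$, or of server 1 in the accuracy game. It is among the mentioned keys with probability at most $2RS\,2^{-\lambda}$. Otherwise all labels containing it are untouched, and its preimage is uniform over at least $2^\lambda-2RS$ strings.

In the privacy game, take a label with $\mathsf{pk}$ at position $p$. The test is too small to read $z_{s,1}$, and it cannot read $g_{s,p}$ without the preimage. The other entries of the label are jointly independent of $z_{s,1}$, and by (2) they determine $g_{s,p}-z_{s,1}$. Each label is used once. The two versions are therefore identically distributed until the test submits the preimage.

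In the accuracy game, the versions are identically distributed until the test queries a label containing $\mathsf{pk}$, which it is never shown.

In either game, the conditional probability of winning is thus at most $\frac12+2^{-\lambda/3}$ for large $\lambda$. Let $\omega$ be the winning probability for a fixed oracle. We have shown that $\mathbb E\,\omega^R\le(\frac12+2^{-\lambda/3})^R$, so
$$
\Pr\Big[\omega>\tfrac12+\tfrac12\,2^{-\lambda/10}\Big]\le\Big(\frac{1+2^{1-\lambda/3}}{1+2^{-\lambda/10}}\Big)^R\le\exp(-2^{\lambda/3}).
$$
There are at most $2^{2^{\lambda/5}}$ tests, including their negations. A union bound and the Borel–Cantelli lemma complete the proof. ∎

## Appendix B: Secondary Result: Almost Independence

The following argument is due to Barak and Mahmoody [22].

**Lemma 1 (Almost independence).** *Let $a$ and $b$ range over finite sets, each element carrying a set of at most $m$ cells. Write $a\perp b$ when these sets are disjoint, and let $\pi(a,b)\propto f_A(a)f_B(b)\mathbf 1[a\perp b]$. Suppose each cell occurs with $\pi$-probability at most $\theta$, where $\eta=m\theta\le1/4$. Then $\pi$ is within total variation $2\eta$ of a product distribution. Moreover, a cell chosen as a function of $a$ occurs in $b$ with probability at most $\theta/(1-2\eta)$, and symmetrically.*

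*Proof.* Delete elements with zero marginal, and normalize $f_A$ and $f_B$. Put $d(a)=f_B\{b:b\perp a\}$, define $d(b)$ likewise, and let $Z=\sum_bf_B(b)d(b)$. Then $\pi(b)=f_B(b)d(b)/Z$.

Let $d>0$ be the smallest of all these values, attained say at $a_0$. Since $\pi\{b\not\perp a_0\}\le\eta$,
$$
d\ge\sum_{b\perp a_0}f_B(b)d(b)\ge(1-\eta)Z,\qquad (1-d)d\le\sum_{b\not\perp a_0}f_B(b)d(b)\le\eta Z.
$$
Hence $1-d\le2\eta$. The distance from $\pi$ to $f_A\times f_B$ is $1-Z\le2\eta$. Every cell has $f_B$-probability at most $\theta Z/d$, and $\pi\le f_Af_B/Z$. This gives the last claim. ∎

## Appendix C: Secondary Result: A Single Attack

Fix a protocol and a large $\kappa$ satisfying (4). By padding, assume that the parties follow a fixed schedule of steps, each a query or a message. Assume also that they call $\mathsf{Mask}(s,p,\mathsf{sk})$ only after verifying $\mathsf{Key}(\mathsf{sk})=\mathsf{pk}_p$. PSPACE queries count as local computation.

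A *cell* is a secret key, a public key or a label. A $\mathsf{Key}$ query *touches* its argument and its answer. A $\mathsf{Valid}$ query touches its argument. A $\mathsf{Mask}$ or $\mathsf{Layer}$ query touches its label. Let $m=\mathrm{poly}(\kappa)$ bound both the number of steps and the number of touched cells, and set
$$
\eta=\tfrac1{200},\qquad\theta=\eta/m,\qquad H=\lceil2m/(\theta\eta)\rceil.
$$
For a label with $h=h_\lambda(t)$, the honest parties can read only the layers $j>h$, which we call *cheap*. Split the noise as
$$
z_s^B=\sum_{j\le\lfloor h/2\rfloor}z_{s,j},\qquad z_s^A=\sum_{\lfloor h/2\rfloor<j\le h}z_{s,j},\qquad z_s^0=\sum_{j>h}z_{s,j}.
$$

Keys with $\lambda\le\lambda_0$ are *short*, and the attackers tabulate $\mathsf{Key}$ on all of them. Apart from this table, the procedures in Appendices C and D make at most $U=O(\kappa Ht^2)$ queries to $\mathsf{Key}$ and $\mathsf{Valid}$, whatever the value of $\lambda_0$. We take $\lambda_0=\lceil\log_2(U\kappa^2)\rceil$, so the table has polynomial size.

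An *accident* occurs if $\mathsf{Valid}$ accepts a long key of which no preimage has been queried, or if two queried long secret keys have the same image. Before the first accident, unqueried values of $\mathsf{Key}$ are independent and uniform over the strings not yet rejected. Each query therefore causes an accident with probability at most $2\cdot4^{-\lambda_0}$. Conditionally on any accident-free past,
$$
\Pr[\text{accident}]\le2U4^{-\lambda_0}\le\kappa^{-3}\le\eta.\tag{5}
$$

An accident-free list of oracle answers is *closed* if it contains the short table and, for every label it mentions, the validity of its keys, its perturbations at valid positions, and its cheap layers.

**Lemma 2 (Attack on average).** *There are polynomial-time attackers that, given a closed list $e_0$, make $O(Ht)$ further non-PSPACE queries and have score at least $1.4$ on average over oracles conditioned on $e_0$.*

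*Proof.* We describe a referee whose record makes the two views almost independent. We then show that each attacker can reproduce this record.

**Step 1: The record.** The record $e$ contains $e_0$ and the messages so far. Short keys and all cells of $e_0$ are *published* from the start, and the public keys among them receive owner bit $0$. The referee publishes further cells as follows.

- For a public key, it records the validity and an *owner bit*. This bit is $1$ exactly when Alice has queried an unpublished preimage.
- For a secret key, it records the image and then publishes that image.
- For a label $s$, it publishes the keys and records the cheap layers. Let $A_s$ be the set of positions whose keys have owner bit $1$. If all keys are valid, it also records
$$
F_s=\sum_{p\in A_s}g_{s,p}-z_s^A=z_s^B+z_s^0-\sum_{p\notin A_s}g_{s,p}.\tag{6}
$$

After each publication, it records $g_{s,p}$ for every published label and every position whose key has a published preimage.

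A view of Alice is *admissible* for $e$ if it produces her messages and the owner bits in $e$, some oracle agrees with both it and $e$, and:

1. whenever she has queried an unpublished secret key with a published image, that image has owner bit $1$;
2. she has queried a preimage of every unpublished key that $\mathsf{Valid}$ accepted from her.

A view of Bob is admissible if it produces his messages, some oracle agrees with both it and $e$, it satisfies the analogues of 1 (with owner bit $0$) and 2, and:

3. he has queried a preimage of every valid published key that has owner bit $0$ and no published preimage.

The views $(a,b)$ are *good* if both are admissible and they touch no common unpublished cell. We write $a\perp b$ for the latter condition.

**Step 2: Factorization.** For good views, the probability of $(a,b,e)$ is proportional to the probability of the parties' inputs and coins, times the probability that the oracle agrees with all recorded answers.

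Consider the long keys first. The known input–output pairs of $\mathsf{Key}$ split into published pairs, Alice's unpublished pairs and Bob's unpublished pairs. No known image has been rejected by $\mathsf{Valid}$: for a published image both views agree with $e$, and an unpublished image is touched by one party only. By conditions 2 and 3 and the owner bits, every accepted key has a known preimage. The probability of agreement is therefore a factor $2^{-3\lambda}$ for each known pair, times the probability that no other secret key maps to a rejected string. This last factor lies in $[1-U4^{-\lambda_0},1]\subset[1-\eta,1]$.

Distinct labels are independent, and each falls into one of four cases.

- An unpublished label is constrained by at most one view.
- For a label of $e_0$, everything the parties can read is already in $e$.
- For any other published label, condition 1 shows that Alice's readings outside $e$ lie in $A_s$, and Bob's lie outside $A_s$. If one key is invalid, its perturbation is never read. The remaining perturbations are independent, uniform, and independent of the layers.
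- If instead all its keys are valid, then conditioning on $F_s$ and the cheap layers replaces (2) by the two equations in (6). One involves only $(g_{s,p})_{p\in A_s}$ and $z_s^A$. The other involves only $(g_{s,p})_{p\notin A_s}$ and $z_s^B$. The two groups are thus conditionally independent.

In each case the probability is a function of $a$ times a function of $b$. Dropping the factor in $[1-\eta,1]$ and normalizing gives a distribution
$$
\pi_e(a,b)\propto f_A(a)f_B(b)\mathbf 1[a\perp b]
$$
on good views, which satisfies
$$
(1-\eta)\,\pi_e(a,b)\le\Pr[a,b\mid e,\text{good}]\le\pi_e(a,b)/(1-\eta).\tag{7}
$$
Views and label contents have polynomial length, so probabilities under $\pi_e$ are computable in PSPACE.

**Step 3: The referee's rule.** The referee acts before each step and after the last one. While some unpublished cell is touched with $\pi_e$-probability greater than $\theta$, it selects and publishes the first such cell. It does nothing if no good views exist, and it is *exhausted* after $H$ selections.

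A *clash* occurs when a party touches an unpublished cell already touched by the other party. A *failure* is an accident, a clash or exhaustion.

Before the first failure, the views are good. Indeed, every long key returned by $\mathsf{Key}$ or accepted by $\mathsf{Valid}$ has, from that moment on, exactly one queried preimage. While that preimage is unpublished, exactly one party has queried it, and the owner bit identifies this party once the key is published. This gives conditions 1 and 3. A violation of condition 2 would be a clash at the public key.

By (7), a selection made while the views are good finds a touched cell with probability at least $\theta/2$. At most $m$ cells are touched, and none is selected twice. The expected number of such selections is therefore at most $2m/\theta$. Exhaustion is the first failure with probability at most $\eta$.

Now consider a step with good views and an unexhausted referee. By Lemma 1 and (7), the cell named in the query causes a clash with probability at most $2\theta$. A first clash that involves only the answer of a $\mathsf{Key}$ query requires an accident. Together with (5),
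$$
\Pr[\text{failure}]\le\eta+\eta+2m\theta=4\eta.\tag{8}
$$

**Step 4: The guesses.** First take any product distribution of views. Let $p_j=\Pr[c=j]$, and let $r_j\le1/2$ be the error of the best fixed guess $\hat x_j$ for $x_j$. Independence gives $\Pr[y\ne x_c]\ge p_0r_0+p_1r_1$. Let Alice guess the likelier value of $c$, and let Bob guess $\hat x_{1-c}$. The score is at least
$$
(p_0r_0+p_1r_1)+\frac{1+|p_0-p_1|}2+(1-p_0r_1-p_1r_0)\ge\frac32.
$$
For the final record $e$, choose $(\hat c,\hat x_0,\hat x_1)$ to maximize the score under $\pi_e$. By Lemma 1, (7) and (8), the resulting score is at least
$$
(1-4\eta)(1-\eta)\big(\tfrac32-6\eta\big)\ge\tfrac32-14\eta.
$$

**Step 5: Reproducing the record.** Each attacker replays the execution and simulates the referee. Alice's attacker knows the owner bits and the secret keys at positions in $A_s$. By (4), it can read $z_s^A$ using queries padded to length $t'$. It computes $F_s$ from the first expression in (6).

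Suppose for now that Bob's attacker can read $z_s^B$. Before a failure, the owner bit is $1$ exactly when the key is valid, has no published preimage, and has no preimage queried by Bob. So he can compute it. If all keys of $s$ are valid, he knows a secret key for every position outside $A_s$. He then obtains $F_s$ from the second expression in (6). If he is unable to proceed, he guesses arbitrarily. By (8), the score is at least $\frac32-18\eta>1.4$.

Bob's actual attacker uses, in place of $z_s^B$, the sum
$$
\sum_{h-\lfloor h/2\rfloor<j\le h}z_{s,j},
$$
which he can read by (4). Reverse the order of layers $1,\dots,h$ in every label outside $e_0$. This preserves the conditional law of the oracle, leaves the honest execution unchanged, and exchanges the two sums. His success probability is therefore unchanged. The score is a sum of three separate probabilities, so the lemma follows. ∎

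## Appendix D: Proof of Theorem 2

Lemma 2 averages over oracles, and we need a statement about individual oracles. Run $\kappa$ successive trials with the same oracle, starting from the short table. In each trial, execute the protocol with fresh inputs and coins, and run both attackers with the current list. Add every answer obtained by anyone to the list, and make the queries needed to close it. This is possible unless an accident occurs.

Let $X_i\in[0,3]$ count how many of the three events in the score occur in trial $i$. After an accident, the attackers guess arbitrarily. Given an accident-free past, the oracle has its original law conditioned on the current list, so Lemma 2 gives $\mathbb E[X_i\mid\text{past}]\ge1.4$. Apply Azuma's inequality with $X_i$ replaced by $3$ in all trials following an accident, and then use (5). This yields
$$
\Pr\Big[\frac1\kappa\sum_iX_i<1.3\Big]\le e^{-\Omega(\kappa)}+\kappa^{-3}.
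$$
By Markov's inequality, outside a set of oracles of measure $O(\kappa^{-2})$, this event has conditional probability at most $1/\kappa$.

Each final attacker picks $i$ uniformly, simulates the first $i-1$ trials by itself, and treats the real execution as trial $i$. For a fixed oracle, the score is the conditional mean of $\kappa^{-1}\sum_iX_i$. Outside the exceptional set, it is at least $1.3(1-1/\kappa)\ge1.2$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix E: Proof of Theorem 4

We use two published results, both for parties that follow the protocol.

- For every $p_0\in(0,1/2)$, finitely many uses of a binary symmetric channel with crossover $p_0$ give OT with any desired constant statistical error [11].
- An OT whose correctness error and computational leakages are below a small absolute constant can be amplified to OT [28]. The reduction is uniform, is black-box, and preserves the security parameter.

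Let $\eta>0$ now denote a small constant to be fixed in Step 3.

**Step 1: A noise that neither side can predict.** Let $\ell$ be the least integer with $(1+\eta)^\ell>20L$. Then $\ell=O(\log L)$, and $2^\ell<P$ if $C$ is large enough. Give the first $2^\ell$ servers uniform bits, and give the others zeros.

For every constant $u$ there is a $\beta$ with $u^{\ell+1}\le L^\beta$. Hence privacy holds against size $\lambda^{u^{\ell+1}}$ for some integer sequence $u(\lambda)\to\infty$. Let $T_0\ge P$ be a sufficiently large polynomial bound on the running time, and put $T_j=T_0^{u^j}$.

For a dyadic block $I$ of the first $2^\ell$ servers, let $x_I$ be the sum of its bits. A *$T$-predictor* is a randomized oracle program of at most $\log_2T$ bits. It runs for $T$ steps on the joint view of the servers outside $I$, and its output is clipped to $[0,P]$. Let $v_j$ be the least MSE for $x_I$, over blocks of size $2^{\ell-j}$ and $T_j$-predictors.

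Accuracy gives $v_0\le L$. Privacy forces a guess of a single bit to err with probability at least $(3/4)/(1+e)>1/5$, so $v_\ell\ge1/20$. There is therefore a largest $j<\ell$ with $v_j\le(1+\eta)v_{j+1}$, and it satisfies $v_{j+1}\ge1/20$. Write $v=v_j$, and let the block $I$ and predictor $\phi$ attain this value.

Alice simulates one half of $I$ and Bob the other. The coins of the remaining servers, the coins of $\phi$, and a uniform sign $\sigma$ are public. All messages not internal to one half are sent in the clear. The variable
$$
Z=\sigma(x_I-\phi)
$$
is symmetric, has variance $v$, and is the difference of a number known to Alice and a number known to Bob.

Call a function *efficient* if it has an $O(\log T_j)$-bit program running in time $\mathrm{poly}(T_j)$. An efficient estimate $\psi$ of $Z$ from either view gives an equally accurate estimate of the other half's sum. For large $\lambda$ this is a $T_{j+1}$-predictor, so $\mathbb E(Z-\psi)^2\ge v_{j+1}$. Taking $\psi=0$ shows that $v\ge1/20$. In general,
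$$
2\,\mathbb E[Z\psi]\le\eta v+\mathbb E\psi^2.\tag{9}
$$

**Step 2: A Gaussian channel.** Repeat the experiment $N=T_j^5$ times, and put $Y=\sum_lZ_l/\sqrt{Nv}$. We claim that, for every fixed integer $r$ and every efficient complex function $f$ of one party's views with $|f|\le1$,
$$
\big|\mathbb E[fe^{\mathrm irY}]-e^{-r^2/2}\,\mathbb Ef\big|\le2|r|\sqrt\eta+o(1).\tag{10}
$$

Let $\chi_l=e^{\mathrm irZ_l/\sqrt{Nv}}$. Let $f_l$ be the conditional expectation of $f\prod_{k<l}\chi_k$ given experiment $l$, minus its mean. It depends only on that party's view in experiment $l$. If $\Delta_l$ is the $l$th martingale difference of $f$, then $f_l$ is also the conditional expectation of $\Delta_l\prod_{k<l}\chi_k$. Thus $\sum_l\mathbb E|f_l|^2\le1$.

Telescoping the product and expanding $\chi_l$, with $|Z_l|\le P$, gives
$$
\big|\mathbb E[fe^{\mathrm irY}]-(\mathbb E\chi_1)^N\mathbb Ef\big|\le\sum_l\big|\mathbb E[(\chi_l-1)f_l]\big|\le\frac{|r|}{\sqrt{Nv}}\sum_l\big|\mathbb E[Z_lf_l]\big|+\frac{r^2P^2}{2v\sqrt N}.
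$$
Each $f_l$ can be efficiently estimated to any inverse-polynomial accuracy by sampling the other experiments. Apply (9) to $\pm\sqrt{\eta vN}$ times the real and imaginary parts of these estimates. Summing over $l$ gives
$$
\sum_l\big|\mathbb E[Z_lf_l]\big|\le\big(\tfrac32+o(1)\big)\sqrt{\eta vN}.
$$
Since $(\mathbb E\chi_1)^N\to e^{-r^2/2}$, claim (10) follows.

**Step 3: A binary channel.** Write $Y=Y_A-Y_B$, where each party knows its own term. Let $k$ be the $2\pi$-periodic triangular bump of height one and half-width $\zeta$, centered at zero. The parties draw a public uniform angle $\omega$. Alice outputs the bit $c_A$ with probability $k(Y_A+\omega-\pi c_A)$, and otherwise announces an abort. Bob does the same with $Y_B$. They repeat, at most $T_j$ times, until neither aborts.

Suppose first that $Y$ were a standard Gaussian independent of one party's view, and let $\varphi$ be its density modulo $2\pi$. An attempt would succeed with probability $\Theta(\zeta^2)$. Given success and that view, the bits would differ with probability $p_0+O(\zeta)$, where
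$$
p_0=\frac{\varphi(\pi)}{\varphi(0)+\varphi(\pi)}\in(0,\tfrac12).
$$

To compare this with the real experiment, expand the other party's bump in its absolutely convergent Fourier series, with coefficients $\hat k_r$. By (10), the joint probability of any efficient test outcome and any pair of outputs changes by at most
$$
\sum_r|\hat k_r|\min\{2,2|r|\sqrt\eta\}+o(1).
$$
Choose $\eta$ so that the sum is at most $\zeta^3$. Each output is uniform by symmetry, and aborted attempts can be simulated independently. So either party's view, together with $c_A\oplus c_B$, is $O(\zeta)$-indistinguishable from that view together with an independent Bernoulli$(p_0)$ bit. For a small enough constant $\zeta$, a hybrid argument and the two cited results give OT.

**Step 4: Uniformity.** The parties need $\lambda$, $T_j$, $I$, $\phi$ and an inverse-polynomial approximation of $v$. All finite-precision errors can be made $o(1)$. These data occupy $O(\log T_j)$ bits, so we encode them in the binary expansion of $\kappa$, with $T_j\le\kappa\le T_j^{O(1)}$. The protocol reads them from its security parameter. Every uniform attacker running in time $\mathrm{poly}(\kappa)$ is efficient in the above sense. The protocol is therefore an OT along the infinite set of these $\kappa$. ∎

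## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] E. Rizk, S. Vlaski, and A. H. Sayed, "Privatized graph federated learning," arXiv:2203.07105, 2022.

[3] S. Vlaski and A. H. Sayed, "Graph-homomorphic perturbations for private decentralized learning," *ICASSP*, 2021.

[4] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *CCS*, 2017.

[5] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," *ICML*, 2024.

[6] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," *CRYPTO*, 2008.

[7] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," *ESA*, 2012.

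[8] I. Mironov, O. Pandey, O. Reingold, and S. Vadhan, "Computational differential privacy," *CRYPTO*, 2009.

[9] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

[10] S. Vadhan, "The complexity of differential privacy," in *Tutorials on the Foundations of Cryptography*, Springer, 2017.

[11] C. Crépeau and J. Kilian, "Achieving oblivious transfer using weakened security assumptions," *FOCS*, 1988.

[12] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak, "Computational two-party correlation: A dichotomy for key-agreement protocols," *FOCS*, 2018.

[13] V. Goyal, D. Khurana, I. Mironov, O. Pandey, and A. Sahai, "Do distributed differentially-private protocols require oblivious transfer?" *ICALP*, 2016.

[14] I. Haitner, N. Mazor, R. Shaltiel, and J. Silbak, "Channels of small log-ratio leakage and characterization of two-party differentially private computation," *TCC*, 2019.

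[15] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia, "On the complexity of two-party differential privacy," *STOC*, 2022.

[16] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, and C. Yan, "Mildly accurate computationally differentially private inner product protocols imply oblivious transfer," arXiv:2502.15629, 2025.

[17] I. Haitner, E. Omri, and H. Zarosim, "Limits on the usefulness of random oracles," *TCC*, 2013.

[18] D. Khurana, H. K. Maji, and A. Sahai, "Black-box separations for differentially private protocols," *ASIACRYPT*, 2014.

[19] V. Arora, E. Chung, Z. Li, and T. Tan, "Separating key agreement and computational differential privacy," arXiv:2304.07239, 2023.

[20] I. Damgård, J. Kilian, and L. Salvail, "On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions," *EUROCRYPT*, 1999.

[21] R. Impagliazzo and S. Rudich, "Limits on the provable consequences of one-way permutations," *STOC*, 1989.

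[22] B. Barak and M. Mahmoody-Ghidary, "Merkle puzzles are optimal," *CRYPTO*, 2009.

[23] Y. Gertner, S. Kannan, T. Malkin, O. Reingold, and M. Viswanathan, "The relationship between public key encryption and oblivious transfer," *FOCS*, 2000.

[24] M. Mahmoody, H. K. Maji, and M. Prabhakaran, "On the power of public-key encryption in secure computation," *TCC*, 2014.

[25] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[26] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," *ICML*, 2012.

[27] K.-M. Chung, S. Guo, Q. Liu, and L. Qian, "Tight quantum time-space tradeoffs for function inversion," *FOCS*, 2020.

[28] J. Wullschleger, "Oblivious-transfer amplification," *EUROCRYPT*, 2007.
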